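# The Voted Perceptron on Designed Features Simulates Every Efficient Learner of Small-Weight Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what one pass of Freund and Schapire's voted perceptron can learn when its features may be designed in advance. Take any efficient learner whose hypotheses are two-layer threshold networks with polynomially bounded integer weights and features. We construct an integer feature map of polynomial dimension and norm, independent of the data, on which the voted perceptron matches that learner's expected error up to $\epsilon$, using a prescribed polynomial number of examples. This holds for every distribution, noisy or not, if each instance is padded with logarithmically many random bits. Without padding it holds for a randomly drawn kernel, provided that every instance has probability below an inverse polynomial.

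In particular, a single kernel lets the voted perceptron learn all parity functions under the uniform distribution in polynomial time. A recent lower bound implies that neither the last vector nor the unnormalized average can do this on any integer features of polynomial norm.

## 1 INTRODUCTION

A kernel method fixes its features before seeing the data, while a neural network adapts them. This difference is usually taken to limit what a kernel method can learn.

Freund and Schapire's voted perceptron [8] is among the simplest kernel methods. It runs the perceptron algorithm and takes a majority vote over the vectors produced along the way. Its error bound, obtained through the conversion of Helmbold and Warmuth [10], is useful when some hyperplane in feature space nearly separates the data with a large margin. Freund and Schapire found experimentally that voting beat the last vector and performed about as well as averaging.

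Much is now known about the limits of a single hyperplane. Most concept classes have no large-margin embedding [3]. The parity functions on $n$ bits need exponential dimension to be represented exactly [7], and there are exponential lower bounds for approximating them under the square and hinge losses [6, 11, 15]. The perceptron can fail with natural Boolean kernels [13]. It also has well-known statistical query versions [4], and statistical queries cannot learn parities efficiently [12].

A vote of hyperplanes, however, is a two-layer network. This leaves room for the voted perceptron to do more than its analysis suggests. The difficulty is that its hidden units are consecutive states of one mistake-driven run on random examples, and there is no evident way to make them form a useful network.

We show that fixed features can make them form any network that an efficient learner would have chosen, provided its weights and features are polynomially bounded integers. The perceptron itself is unchanged: it starts from zero, takes unit steps and makes one pass. There are three main results.

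* **Simulation.** The voted perceptron matches any such learner up to $\epsilon$, with polynomial overhead. With a few random padding bits this holds for all distributions (Theorem 6). With a kernel on the instances alone it holds for distributions without heavy atoms (Theorem 7).
* **Characterization.** For families of distributions with negligible atoms, the voted perceptron on polynomially bounded integer features has exactly the power of these learners (Corollary 8).
* **Separation.** One kernel suffices for all parities under the uniform distribution (Corollary 9). Together with a lower bound quoted from [16], this separates voting superpolynomially from the last vector and the unnormalized average on integer features (Corollary 12).

The closest earlier results are those of Abbe and Sandon [2] and Abbe et al. [1]. They show that stochastic gradient descent on a designed neural network can simulate any efficient learner, and we borrow their plan of storing a sample and then evaluating a circuit on it. Their circuit is part of a nonlinear model. Here the model is linear and the loss is convex, so the updates themselves must do the computing.

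Chatziafratis, Roughgarden and Wang [5] encode computations in online gradient descent for a soft-margin SVM, but they choose the sequence of examples. Our examples and labels come independently from an unknown distribution. Gelfand et al. [9] study perceptron voting on inseparable data through its connection with herding.

Section 2 fixes the definitions. Section 3 constructs the features and proves the simulation theorem. Section 4 removes the padding, Section 5 treats parities, and Section 6 lists limitations and open problems.

## 2 THE ALGORITHM

Instances are points $\mathbf x\in\{0,1\}^n$ and labels are $\pm1$. We put $\operatorname{sign}(0)=0$, and a prediction of $0$ counts as an error.

Given a feature map $\Phi$ and $m$ examples, the perceptron starts from $\mathbf v_0=\mathbf 0$. It sets $\mathbf v_t=\mathbf v_{t-1}+y_t\Phi(\mathbf x_t)$ if $y_t\,\mathbf v_{t-1}\cdot\Phi(\mathbf x_t)\le0$, and $\mathbf v_t=\mathbf v_{t-1}$ otherwise. The *voted perceptron* predicts

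$$\operatorname{sign}\Big(\sum_{t=1}^m\operatorname{sign}(\mathbf v_t\cdot\Phi(\mathbf x))\Big).$$

This is the algorithm of [8] with one epoch. On integer features, its updates coincide with unit-step stochastic subgradient descent on the hinge loss.

A *network learner* $A$ consists of two Boolean circuits. The first computes an integer feature vector $\psi(\mathbf x)$. The second receives $N$ labeled examples and $N$ fair coins, and outputs the integer weights of a hypothesis

$$h(\mathbf x)=\operatorname{sign}\Big(\sum_j\alpha_j\operatorname{sign}(\mathbf u_j\cdot\psi(\mathbf x))\Big).\tag{1}$$

The *size* $s\ge2$ of $A$ bounds $n$, $N$, the circuit sizes, the numbers of features and hidden units, and the absolute values of all features and weights. Nothing is assumed about how the weights are found. A learner that needs more coins can request examples and ignore them.

For a distribution $P$ on labeled examples, $\operatorname{err}(A,P)$ is the probability of error over the sample, the coins and a test example. We write $P^-$ for $P$ with its labels negated. It is convenient to put learners in a normal form.

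**Lemma 1** *Given $A$ and $\delta\in(0,1)$, one can construct in time $\operatorname{poly}(s,1/\delta)$ a network learner $A'$ with the following properties.*

1. *Its hypotheses are $h_{\mathbf w}(\mathbf x)=\operatorname{sign}\sum_{j=1}^J\operatorname{sign}(\mathbf w_j\cdot\phi(\mathbf x))$, where $\mathbf w_j,\phi(\mathbf x)\in\{\pm1\}^D$ and $D,J$ are odd.*
2. *For every $P$, both $\operatorname{err}(A',P)$ and $\operatorname{err}(A',P^-)$ are at most $\operatorname{err}(A,P)+\delta$.*

**Proof:** If $k$ is an integer with $|k|\le s$, then $2k$ is a sum of $2s$ signs. Expanding weights and features in this way writes $4\mathbf u_j\cdot\psi(\mathbf x)$ as an inner product of two sign vectors of even length. Add a constant feature, and replace each hidden unit by two using

$$2\operatorname{sign}(k)=\operatorname{sign}(4k+1)+\operatorname{sign}(4k-1).$$

Expand each $2\alpha_j$ into signs, and absorb these into copies of the hidden units. There is now an even number of units, whose sum is four times the sum in (1). Adding one arbitrary unit gives property 1 and changes no nonzero prediction.

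Next, compute two hypotheses: the output on the sample, and the negation of the output on the sample with negated labels. Keep the one with fewer errors on $\lceil\delta^{-2}\rceil$ fresh examples. The first has expected error at most $\operatorname{err}(A,P)$ under $P$, and so does the second under $P^-$. Each empirical error has expected absolute deviation at most $\delta/2$, so the selection costs at most $\delta$. ■

## 3 ANALYSIS

In this section every training and test instance carries an independent, uniformly random *tag* $r\in\{0,1\}^\ell$, and $\Phi$ is a fixed function of $(\mathbf x,r)$.

We first show that the perceptron can be made to update a system of counters. We then program the counters to record a sample, run the learner, and present the hidden units of its hypothesis one after another for equal lengths of time. The vote reassembles the network.

### 3.1 THE PERCEPTRON AS A COUNTER MACHINE

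Consider a vector $\mathbf c$ of integer *counters*, each with a *level* in $\{0,\dots,4\}$. An *instruction* of level $\lambda\in\{0,\dots,5\}$ is a pair $(\mathbf a,\mathbf b)$ of integer vectors indexed by the counters. The vector $\mathbf a$ is supported on levels at most $\lambda$, and $\mathbf b$ on level exactly $\lambda$. We call $\mathbf a\cdot\mathbf c$ the instruction's *reading*.

A set of instructions is *admissible* if $\mathbf a\cdot\mathbf b'=\mathbf a'\cdot\mathbf b$ for any two instructions of the same level. Let the integer $Z\ge1$ bound $|\mathbf a\cdot\mathbf b'|$ over all pairs of instructions, and let $\Lambda=2mZ$.

Suppose that each tagged instance is assigned an instruction from an admissible set, a sign $\sigma$, and a *name* $\iota\in\{1,\dots,I\}$. Orient the complete graph on the names, and let $\mathbf e_\iota$ be the signed incidence vector of vertex $\iota$. Then $\mathbf e_\iota\cdot\mathbf e_{\iota'}=-1$ for $\iota\ne\iota'$. Writing $\mathbf a^{(\lambda)}$ for the level-$\lambda$ part of $\mathbf a$, define

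$$\mathbf f=\Lambda^{5-\lambda}\big(2\mathbf a-\mathbf a^{(\lambda)}\big),\qquad
\Phi=\sigma\,\big(\mathbf f-\mathbf b,\ \ \mathbf f\otimes\mathbf e_\iota,\ \ \mathbf b\otimes\mathbf e_\iota\big).\tag{2}$$

The extra coordinates are inspired by the proof of Theorem 2 in [8], which exploits the fact that one pass never uses an example's inner product with itself. Here the same fact lets the perceptron work with an indefinite bilinear form.

**Theorem 2** *Run the perceptron with the features (2) on at most $m$ examples. Let $\mathbf v$ be the result, and let $\mathbf c=\sum\sigma'y'\mathbf b'$, summed over the examples that caused updates. For any tagged instance whose name has not occurred and whose reading is nonzero,*

$$\operatorname{sign}(\mathbf v\cdot\Phi)=-\sigma\operatorname{sign}(\mathbf a\cdot\mathbf c).$$

**Proof:** For distinct names,

$$\Phi\cdot\Phi'=\sigma\sigma'\big[(\mathbf f-\mathbf b)\cdot(\mathbf f'-\mathbf b')-\mathbf f\cdot\mathbf f'-\mathbf b\cdot\mathbf b'\big]=-\sigma\sigma'(\mathbf f\cdot\mathbf b'+\mathbf f'\cdot\mathbf b).$$

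If $\lambda'<\lambda$, the last parenthesis equals $2\Lambda^{5-\lambda}\,\mathbf a\cdot\mathbf b'$. By admissibility, the same holds if $\lambda'=\lambda$. If $\lambda'>\lambda$, then $\mathbf a\cdot\mathbf b'=0$ and the parenthesis has absolute value at most $2\Lambda^{4-\lambda}Z$. Summing over the updates gives

$$\mathbf v\cdot\Phi=-2\sigma\Lambda^{5-\lambda}(\mathbf a\cdot\mathbf c+\theta),\qquad|\theta|\le mZ/\Lambda=\tfrac12 .$$

The claim follows because the reading is an integer. ■

So long as names are distinct, an example with $z=\sigma y$ therefore obeys the following rule.

> **Counter rule.** If its reading is nonzero, the example adds $z\mathbf b$ to $\mathbf c$ when $z$ is the sign of the reading, and otherwise does nothing. If its reading is zero, it adds either $z\mathbf b$ or nothing.

When $\sigma$ is a fair random sign, so is $z$, whatever the labels are. The machine will thus run at a speed that does not depend on $P$.

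### 3.2 THE PROGRAM

Two obstacles shape the program. First, instructions arrive in random order and readings have no constant term, so the machine must create its own schedule. Second, each level costs a factor $\Lambda$ in the size of the features, so all gates must share one level, where influence is symmetric.

We divide time into *slots* and let each gate respond to its neighbors only during its own slot. At that time its successors still hold values near zero. Evaluating circuits with symmetric weights is a familiar idea from Hopfield networks; see Orponen [14].

Fix $\epsilon\in(0,1)$, and let $\delta$ be the largest power of two not exceeding $\epsilon/12$. Take $A'$ from Lemma 1, and let $N$ now denote its sample size.

**The circuit.** Put $W=1+4N/\delta^4$, and let $M$ be the least power of two with $M\ge W^2$. There are $M$ *registers*, each consisting of $n+3$ counters. A register is meant to hold an occupancy bit, an instance, a label bit and a coin.

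Every gate $g$ has a slot $k(g)$. When the registers hold bits, it also has a value $\operatorname{val}(g)=\pm1$. There are three kinds of gates.

* *Input gates* occupy slot $W$. There is one for each register counter. Its value is $+1$ if that counter is $1$, and $-1$ if it is $0$.
* *NAND gates* occupy slots $W+1,\dots,k_0-1$, one per slot, in topological order. A gate with inputs $g',g''$ has value $\operatorname{sign}(1-\operatorname{val}(g')-\operatorname{val}(g''))$. These gates form a polynomial-size circuit that runs $A'$ on the first $N$ occupied registers and outputs the weights $w_{ji}$.
* *Copy gates* repeat outputs of this circuit, as follows.

Put $H=2J+1$ and $F=1+k_0+JH$. Let $q$ be the least power of two exceeding $(H+1)F/\delta$, and put $K=q/\delta$. For $\nu\ge0$, write $k_\nu=k_0+\nu H$ and $j(\nu)=1+(\nu\bmod J)$. Whenever $k_\nu\le K$, slot $k_\nu$ contains a gate $g^+_{\nu i}$ copying $w_{j(\nu),i}$ for each $i\le D$. If $\nu\ge1$, it also contains a gate $g^-_{\nu i}$ copying $w_{j(\nu-1),i}$.

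Let $G$ be the total number of gates. When $g$ takes $g'$ as an input, let $\omega_{gg'}=\omega_{g'g}$ be the coefficient of $\operatorname{val}(g')$ in the formula for $g$. Thus it is $1$ for a copy, and $-1$ or $-2$ for a NAND gate. All other $\omega_{gg'}$ are zero.

**The counters.** Besides the registers, there are a clock $C$, an alarm $Q$, timers $X_1,\dots,X_{K+1}$, and a counter $Y_g$ for each gate. Define the linear forms

$$U=C-X_1,\qquad \beta_k=2C-kU+X_{k+1}-X_k,\qquad V_g=2Y_g-X_{k(g)}-X_{k(g)+1},$$

$$O_i=\sum_{\nu\ge0}V_{g^+_{\nu i}}-\sum_{\nu\ge1}V_{g^-_{\nu i}},\qquad L_g=L_g^0+\sum_{g'}\omega_{gg'}V_{g'} .$$

Here $L_g^0$ is $4m\rho-U$ for the input gate of register counter $\rho$. It is $U$ for a NAND gate and $0$ for a copy gate. We will see that $U$ becomes nearly constant, that $\beta_k$ nearly vanishes during slot $k$, and that $V_g$ ends up near $\operatorname{val}(g)\,U$.

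**The instructions.** A tag has four independent parts: a uniform name, a fair sign $\tilde\sigma$, a fair coin in $\{0,1\}$, and a *role* drawn as in Figure 1. We take $\sigma=\tilde\sigma$, except that predictors have $\sigma=-1$.

| Role | Probability of each | Level | Reading | Writes to |
|---|---|---|---|---|
| clock | $2p$ | 0 | $C$ | $C$ |
| alarm | $2q/m$ | 1 | $C$ | $Q$ |
| recorder $j$, $1\le j\le M$ | $2\delta^2q/(mM)$ | 1 | $C$ | register $j$ |
| timer 1 | $2p$ | 2 | $2mQ-C$ | $X_1$ |
| timer $k$, $2\le k\le K+1$ | $2p$ | 3 | $2C-kU$ | $X_k$ |
| gate $g$ | $2p$ | 4 | $B\beta_{k(g)}+L_g$ | $Y_g$ |
| predictor | the remainder | 5 | $\sum_i\phi_i(\mathbf x)O_i$ | nothing |

*Figure 1: The instructions. A counter has the level of the role that writes to it.*

For a recorder, $\mathbf b$ is $(1,\mathbf x,(1+\sigma)/2,\text{coin})$, placed in its register. For a predictor, $\mathbf b=\mathbf 0$. Otherwise $\mathbf b$ is the unit vector of the indicated counter. We call the clock, timer and gate roles the *counting roles*.

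The instructions are admissible. Only the clock and the gates read counters of their own level. The clock is alone on its level, and the coefficient of $Y_{g'}$ in the reading of $g$ is $2\omega_{gg'}$, which is symmetric.

**The remaining parameters.** Let $C_0$ be a sufficiently large absolute constant. Choose, in this order:

* $p$, the largest power of two with $2p(G+K+2)\le\delta$;
* $\eta$, the largest power of two with $\eta\le p/(C_0GK)$;
* $B=10(q+G)/(p\eta)$;
* $m$, the least power of eight with $m^{1/3}\ge C_0BK/(p^2\eta)$;
* $I=m^2/\delta$ and $E=m^{2/3}$.

Each parameter depends only on earlier ones, and $Z$ and $\Lambda$ are fixed last. Hence $m$, the dimension of $\Phi$, and its norm are $\operatorname{poly}(s,1/\epsilon)$. All role probabilities are dyadic with polynomially bounded denominators, so $\ell=O(\log(s/\epsilon))$ tag bits suffice. In the rest of this section, constants in $O(\cdot)$ are absolute and do not depend on $C_0$.

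### 3.3 A TYPICAL SAMPLE

The $m$ training names and the test name are distinct with probability at least $1-\delta$. We condition on any such choice of names, which does not affect the other random variables.

Let $\tau$ be the first step at which a clock example causes an update, and let $\kappa=\pm1$ be the resulting value of $C$. The counter rule is unchanged when $\mathbf c$ and $z$ are both multiplied by $\kappa$. From now on we multiply them by $\kappa$, and we measure time from $\tau$. Thus $C(0)=1$, step $t$ reads the counters at time $t-1$, and training ends at time $m-\tau$.

For $t\ge1$, put $z_t=\kappa\tilde\sigma_ty_t$. This agrees with the rescaled $z$ for every role that writes anything. Call the example *positive* if $z_t=1$. Given the history up to $\tau$, the later roles and the fair signs $z_t$ are mutually independent. They are also independent of the instances, labels and coins.

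To define events, imagine the roles and signs continued beyond the end of the sample. Let $T$ be the time of the first positive alarm. This will be the length of a slot: slot $k$ consists of the steps in $(kT,(k+1)T]$.

**Lemma 3** *With probability at least $1-8\delta$, all of the following hold.*

1. *We have $\tau\le E$, and none of the first $E$ examples of the sample is an alarm or a recorder.*
2. *For every counting role, sign and interval of steps in $(0,m]$, the number of examples in the interval with that role and that value of $z_t$ is within $E$ of $p$ times its length.*
3. *We have $m/K\le T\le m/(\delta q)$.*
4. *There are at least $N$ positive recorders in $(0,WT]$, and all of them use different registers. There are none in slot $W$. The whole sample contains at most $q$ recorders.*

**Proof:** For a clock example, changing $\sigma$ negates $\Phi$. At least one of the two signs therefore causes an update. So each step causes a clock update with conditional probability at least $p$, and item 1 fails with probability at most $(1-p)^E+4qE/m\le\delta$.

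By Hoeffding's inequality and a union bound, item 2 fails with probability at most $4(G+K+2)m^2\exp(-2m^{1/3})\le\delta$.

The variable $T$ is geometric with mean $m/q$, and $m/K=\delta m/q$. Each inequality in item 3 therefore fails with probability at most $\delta$.

Condition on a value of $T$ in this range. Steps after $T$ are positive recorders independently with probability $\delta^2q/m$. Steps up to $T$ are so independently with at most twice that probability. We obtain three bounds.

* The expected number of positive recorders in slot $W$ is at most $\delta$.
* Their number in $(T,WT]$ is binomial with mean at least $(W-1)\delta^3=4N/\delta$. By Chebyshev's inequality, it is below $N$ with probability at most $\delta$.
* The expected number of pairs of them in $(0,WT]$ that share a register is at most $2W^2\delta^2/M\le\delta$.

Finally, the unconditional expected number of recorders in the sample is $2\delta^2q$. It exceeds $q$ with probability at most $\delta$. ■

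Call the sample *typical* if these four items hold. Then $\tau\le E\le m/K\le T$, and the choice of $q$ gives

$$m>(H+1)FT.\tag{3}$$

In particular, slot $k_0-1$ ends before training does.

### 3.4 TIMERS AND GATES

Fix a typical sample. The arguments in this subsection are deterministic and concern times $0\le t\le m-\tau$.

We use one observation repeatedly. Let $Y$ be the counter of a counting role, and let $\gamma_1,\dots,\gamma_t$ be signs that change at most twice. Suppose that the role's reading at step $i$ has sign $\gamma_i$, except on at most three intervals containing $\Delta$ steps in all. Then

$$\Big|Y(t)-p\sum_{i\le t}\gamma_i\Big|\le7E+2\Delta.\tag{4}$$

Indeed, $|Y(0)|\le E$. The unexceptional steps form at most six intervals on which $\gamma_i$ is constant. By the counter rule and item 2, each contributes an error of at most $E$. Each exceptional step contributes at most $1+p$.

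**Lemma 4** *Alarms and recorders act exactly when they are positive. Moreover, for $1\le k\le K+1$,*

$$C(t)=pt+O(E),\qquad U(t)=2p\min(t,T)+O(E),$$

$$X_k(t)=p\big(t-2\min(t,kT)\big)+O(KE/p).$$

**Proof:** The clock starts at $1$ and reads itself, so $1\le C\le m$ throughout. This proves the first claim, and (4) gives the estimate for $C$.

It follows that $Q=0$ before time $T$ and $Q\ge1$ from then on. The reading of timer 1 is therefore negative before time $T$ and positive from then on. By (4), $X_1(t)=p(t-2\min(t,T))+O(E)$, which gives the estimate for $U$.

For $k\ge2$, the reading of timer $k$ at time $t$ is

$$2p\big(t-k\min(t,T)\big)+O(KE).$$

For $t>0$, the expression in parentheses has the sign of $t-kT$ and absolute value at least $\min(t,|t-kT|)$. So the reading has that sign unless $t$ is within $O(KE/p)$ of $0$ or $kT$. Apply (4) again. ■

By item 4 of Lemma 3, the registers hold bits and remain unchanged from time $WT$ to time $(W+1)T$. Let $\operatorname{val}(g)$ refer to these contents, and put $u=2pT$. Our parameters satisfy

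$$BKE/p\le\eta m,\qquad G\eta m\le u/C_0,\qquad u\le m.\tag{5}$$

**Lemma 5** *For every gate $g$,*

$$V_g(t)=\begin{cases}O(\eta m)&\text{if }t\le k(g)T,\\ u\operatorname{val}(g)+O(\eta m)&\text{if }t\ge(k(g)+1)T.\end{cases}$$

**Proof:** Write $k=k(g)\ge2$. Lemma 4 and (5) give $B\beta_k(t)=2pB\,b(t)+O(\eta m)$, where

$$b(t)=\begin{cases}-(k-1)t&t\le T,\\ t-kT&T\le t\le kT,\\ 0&kT\le t\le(k+1)T,\\ t-(k+1)T&t\ge(k+1)T.\end{cases}$$

At all times $|U|\le2m$, $|V_{g'}|\le4m$, and every register counter has absolute value at most $q$. Hence

$$|L_g|\le10(q+G)m=pB\eta m.$$

The reading of $g$ therefore has the sign of $b(t)$ whenever $|b(t)|\ge\eta m$, regardless of the other gates. So it is negative before slot $k$ and positive afterwards, except on three intervals of $O(\eta m)$ steps. These lie at the start of the run and on the two sides of the slot.

For $t\le kT$, (4) now gives $Y_g(t)=-pt+O(\eta m)$. The same estimate holds for $X_k$ and $X_{k+1}$. This proves the first case for all gates.

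We prove the second case by induction on the slot. During slot $k$, every input $g'$ of $g$ has $V_{g'}=u\operatorname{val}(g')+O(\eta m)$, by induction. Every successor has $V_{g'}=O(\eta m)$, by the first case. No gate in the same slot is a neighbor of $g$. Also $U=u+O(E)$ and $b=0$.

Up to an error $O(G\eta m)$, the reading of $g$ during its slot is therefore

* $4m\rho-u$, with $\rho\in\{0,1\}$, for an input gate;
* $u\,(1-\operatorname{val}(g')-\operatorname{val}(g''))$ for a NAND gate;
* $u\operatorname{val}(g')$ for a copy gate.

Each expression has sign $\operatorname{val}(g)$ and absolute value at least $u$. By (5), the error is smaller than $u$ when $C_0$ is large. The reading thus has sign $\operatorname{val}(g)$ throughout the slot.

Apply (4) with $\gamma_i$ equal to $-1$ before the slot, $\operatorname{val}(g)$ during it, and $+1$ after it. In $2Y_g-X_k-X_{k+1}$, the main terms cancel outside the slot and contribute $2p\operatorname{val}(g)$ per step inside it. This proves the second case.

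The final error comes only from (4) and Lemma 4. The induction hypothesis was used only to determine a sign, so the implied constant does not grow with the depth of the circuit. ■

### 3.5 ASSEMBLING THE VOTE

**Theorem 6** *Given a network learner $A$ of size $s$ and $\epsilon\in(0,1)$, one can construct in time $\operatorname{poly}(s,1/\epsilon)$ a sample size $m$ and a circuit for a map*

$$\Phi:\{0,1\}^n\times\{0,1\}^\ell\to\mathbb Z^d,$$

*where $\ell=O(\log(s/\epsilon))$ and $m$, $d$ and $\max\|\Phi\|$ are $\operatorname{poly}(s,1/\epsilon)$, with the following property. For every distribution $P$, the voted perceptron trained on $m$ independent examples from $P$, with independent uniform tags, errs on a fresh tagged example with probability at most $\operatorname{err}(A,P)+\epsilon$.*

**Proof:** Use the construction above. Suppose that the names are distinct, the sample is typical, and the test example is a predictor. The last condition fails with probability at most $\delta+4q/m\le2\delta$. All three therefore hold with probability at least $1-11\delta$.

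Let $\mathbf w$ be the output of the circuit and $\mathbf x$ the test instance. Consider a time $t\le m-\tau$ in $((k_\nu+1)T,\,k_{\nu+1}T]$. Since $T\ge m/K$, we have $k_\nu\le K$, so the copy gates of index $\nu$ exist. By Lemma 5, the sum defining $O_i$ telescopes, and the test reading is

$$u\,\mathbf w_{j(\nu)}\cdot\phi(\mathbf x)+O(G\eta m).$$

The inner product is odd, so by (5) it determines the sign. Now undo the multiplication by $\kappa$ and apply Theorem 2 with $\sigma=-1$. The vector at time $t$ votes $\kappa\operatorname{sign}(\mathbf w_{j(\nu)}\cdot\phi(\mathbf x))$.

Divide the times after $k_0T$ into *rounds* of length $JHT$. In a complete round, each hidden unit supplies $(H-1)T=2JT$ of the votes just described, and $JT$ votes are left over. Since $J$ is odd, the round favors $\kappa h_{\mathbf w}(\mathbf x)$ by at least $2JT-JT=JT$. This is a fraction $1/H$ of its length.

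At most $\tau+k_0T+JHT\le FT$ votes fall outside complete rounds. The total lead of $\kappa h_{\mathbf w}(\mathbf x)$ is therefore at least

$$\frac{m-FT}{H}-FT,$$

which is positive by (3). Hence the voted perceptron predicts $\kappa h_{\mathbf w}(\mathbf x)$.

It remains to identify the sample given to $A'$. Condition on the names, the history up to $\tau$, all later roles and signs $z_t$, and the test role. These determine whether the three conditions hold, and which examples occupy which registers. The recorded triples $(\mathbf x,y,\text{coin})$ are still independent draws from $P$ with fair coins, and they are independent of the test example.

A recorded example is positive, so $\kappa\sigma y=1$ and its stored label is $\sigma=\kappa y$. Thus $A'$ receives a sample from $P$ if $\kappa=1$, and from $P^-$ if $\kappa=-1$. In both cases, Lemma 1 bounds the conditional probability that $\kappa h_{\mathbf w}(\mathbf x)\ne y$ by $\operatorname{err}(A,P)+\delta$. The total excess is at most $12\delta\le\epsilon$. ■

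## 4 KERNELS ON THE INSTANCES ALONE

When instances rarely repeat, they can supply their own tags. Let $r:\{0,1\}^n\to\{0,1\}^\ell$ be a hash function, drawn once before any data are seen, and put

$$\Phi_r(\mathbf x)=\Phi(\mathbf x,r(\mathbf x)).$$

Then $\Phi_r(\mathbf x)\cdot\Phi_r(\mathbf x')$ is an ordinary positive semidefinite kernel on $\{0,1\}^n$, with polynomially bounded integer values.

For an integer $k\ge1$, we take the values of $r$ to be uniform and $k(m+1)$-wise independent. A random polynomial over a finite field of characteristic two gives such a function, computable in time $\operatorname{poly}(n,m,k)$.

**Theorem 7** *Take $A$, $\epsilon$, $m$ and $\Phi$ as in Theorem 6. Suppose that every instance has probability at most $\epsilon/(k(m+1)^2)$ under $P$. Then, with probability at least $1-e^{-\epsilon k}$ over $r$, the voted perceptron with features $\Phi_r$ and $m$ examples has error probability at most $\operatorname{err}(A,P)+3\epsilon$.*

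**Proof:** Write $e_0=\operatorname{err}(A,P)$, and let $e(r)$ be the error probability for a given $r$. Perform $k$ trials with the same $r$, each with its own independent training sample and test example. The probability that all of them end in an error is $\mathrm E[e(r)^k]$.

The trials evaluate $r$ on at most $k(m+1)$ instances, so we may treat it as a fully random function. Condition on the examples and tags of the earlier trials. With probability at least $1-\epsilon$, the instances of the next trial are new and distinct. In that case their tags are independent and uniform. By Theorem 6, this trial ends in an error with conditional probability at most $e_0+2\epsilon$. Hence

$$\mathrm E[e(r)^k]\le(e_0+2\epsilon)^k.$$

We may assume that $e_0+3\epsilon\le1$. Markov's inequality then gives

$$\Pr[e(r)>e_0+3\epsilon]\le\Big(\frac{e_0+2\epsilon}{e_0+3\epsilon}\Big)^k\le(1-\epsilon)^k\le e^{-\epsilon k}.\qquad■$$

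This leads to a characterization. Let $\mathcal P_n$ be a set of distributions on $\{0,1\}^n\times\{\pm1\}$. Assign each $P$ a benchmark $\operatorname{opt}(P)$, such as zero, the Bayes error, or the best error in a concept class.

Say that $(\mathcal P_n)$ is *efficiently learnable* by a type of method if the following holds for every constant $a$. Some randomized $\operatorname{poly}(n)$-time procedure, which sees no data, produces a method of that type whose expected error is at most $\operatorname{opt}(P)+n^{-a}$ for all $P\in\mathcal P_n$ and all large $n$.

**Corollary 8** *Suppose that the largest probability of an instance under any $P\in\mathcal P_n$ is $n^{-\omega(1)}$. Then the following are equivalent.*

1. *The family is efficiently learnable by network learners of polynomial size.*
2. *The family is efficiently learnable by one pass of the voted perceptron, with a polynomial sample size and a circuit computing integer features of polynomial dimension and norm.*

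**Proof:** To pass from 1 to 2, apply Theorem 7 with $k=\lceil\epsilon^{-2}\rceil$. The expected error grows by at most $3\epsilon+e^{-1/\epsilon}\le4\epsilon$. For inverse polynomial $\epsilon$, the condition on instance probabilities holds for all large $n$.

Conversely, the voted perceptron is itself a network learner. Its hypothesis has the form (1) with $\psi=\Phi$, $\alpha_t=1$ and $\mathbf u_t=\mathbf v_t$, and $\|\mathbf v_t\|\le m\max\|\Phi\|$. ■

## 5 VOTING, AVERAGING AND THE LAST VECTOR

We now compare the prediction methods of [8] on the parity functions

$$\chi_S(\mathbf x)=(-1)^{\sum_{i\in S}x_i},\qquad S\subseteq\{1,\dots,n\}.$$

Throughout this section, instances are uniform on $\{0,1\}^n$ and labels are noise-free.

**Corollary 9** *There is a constant $c>0$ such that, for large $n$ and $2^{-cn}\le\epsilon<1$, there are a sample size $m$ and a single integer feature map on $\{0,1\}^n$ with which the voted perceptron has error probability at most $\epsilon$ on every parity. The sample size and the map's dimension, norm and circuit size are $\operatorname{poly}(n,1/\epsilon)$. A randomized algorithm finds such a map in that time with probability at least $1-2^{-n}$.*

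**Proof:** Gaussian elimination finds a parity consistent with $N$ examples. It can err only on an instance outside their span over $\mathbb F_2$. Among $N+1$ vectors, at most $n$ lie outside the span of the others. By symmetry, the error probability is at most $n/(N+1)$. Take $N=\lceil4n/\epsilon\rceil$.

With $t=\sum_{i\in S}x_i$, we have

$$\chi_S(\mathbf x)=1+\sum_{j=1}^{2n}(-1)^j\operatorname{sign}(2t-2j+1).$$

So Gaussian elimination gives a network learner of polynomial size, with features $(1,\mathbf x)$.

Apply Theorem 7 with accuracy $\epsilon/4$ and $k=\lceil8n/\epsilon\rceil$. Its condition holds if $c$ is small enough. For each $S$, the hash function fails with probability at most $e^{-2n}$. A union bound over the $2^n$ parities finishes the proof. ■

Since parities cannot be learned efficiently from statistical queries [12], this run of the perceptron has no efficient statistical query simulation.

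Margins cannot account for it either. Freund and Schapire [8, Corollary 4] bound the error of the voted perceptron by

$$\frac2{m+1}\,\mathrm E\left[\inf_{\|\mathbf u\|=1,\ \gamma>0}\Big(\frac{R+D_{\mathbf u,\gamma}}\gamma\Big)^2\right].\tag{6}$$

Here $R=\max_i\|\Phi(\mathbf x_i)\|$ and $D_{\mathbf u,\gamma}^2=\sum_i\max\{0,\gamma-y_i\mathbf u\cdot\Phi(\mathbf x_i)\}^2$, both taken over $m+1$ random examples. The next statement adapts the standard orthogonality argument (compare [6, 11]) to this bound.

**Theorem 10** *For every feature map into a Hilbert space and every $m<2^n$, the average of (6) over all parities is at least $2/3$.*

**Proof:** Put $\mu=m+1$, $\mathbf w=\mathbf u/\gamma$, $\mathbf g=\sum_iy_i\Phi(\mathbf x_i)$ and $\xi_i=\max\{0,1-y_i\mathbf w\cdot\Phi(\mathbf x_i)\}$. The square in (6) is at least $\Xi=R^2\|\mathbf w\|^2+\sum_i\xi_i^2$. By the Cauchy–Schwarz inequality,

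$$\mu\le\mathbf w\cdot\mathbf g+\sum_i\xi_i\le\sqrt{\Xi\,\big(\|\mathbf g\|^2/R^2+\mu\big)},$$

where the ratio is read as zero if $R=0$.

For a uniformly random $S$, labels of distinct instances are uncorrelated. So $\mathrm E[\|\mathbf g\|^2/R^2]$ is at most the expected number of pairs $(i,j)$ with $\mathbf x_i=\mathbf x_j$, which is at most $2\mu$. Jensen's inequality gives $\mathrm E[\inf\Xi]\ge\mu/3$. ■

To compare actual error rates, we quote a lower bound from a recent preprint. It concerns the probabilistic margin complexity defined in [11]. Only Corollary 12 depends on it.

**Theorem 11 ([16, Remark 2.2])** *Let $\varphi$ be a possibly random map from $\{0,1\}^n$ into the unit ball of a Hilbert space. Suppose that, for every $S$,*

$$\mathrm E_\varphi\Big[\inf_{\|\mathbf w\|\le\rho}\Pr_{\mathbf x}\big[\chi_S(\mathbf x)\,\mathbf w\cdot\varphi(\mathbf x)\le1\big]\Big]\le\frac13 .$$

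*Then $\rho\ge2^{\Omega(n^{1/4})}$.*

**Corollary 12** *Let $\Phi$ be any integer feature map on $\{0,1\}^n$, of any dimension, with norm at most $R$. Run the perceptron for $t$ steps, over any number of epochs. Predict with either the last vector or the unnormalized average of the vectors. If the error probability is at most $1/3$ on every parity, then $tR\ge2^{\Omega(n^{1/4})}$.*

**Proof:** Both methods predict $\operatorname{sign}(\mathbf v\cdot\Phi(\mathbf x))$ for an integer vector $\mathbf v$ of norm at most $t^2R$, namely $\mathbf v_t$ or $\sum_{i\le t}\mathbf v_i$. A correct prediction has $y\,\mathbf v\cdot\Phi(\mathbf x)\ge1$. Put $\varphi=\Phi/R$ and $\mathbf w=2R\mathbf v$. Every correct prediction then has $y\,\mathbf w\cdot\varphi(\mathbf x)\ge2$, so Theorem 11 applies with $\rho=2t^2R^2$. ■

## 6 CONCLUSIONS AND SUMMARY

The voted perceptron is not confined to what a hyperplane with a margin can do. With suitable polynomially bounded integer features, one pass can carry out any efficient learning algorithm for small-weight two-layer networks. For distributions with negligible atoms, this describes its power exactly. On such features, voting learns parities in polynomial time, while the last vector and the unnormalized average cannot.

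The construction has limitations. The features depend on the simulated learner and on $\epsilon$, and the polynomials have large degree. The guarantee concerns one pass over the prescribed number of examples. It makes no claim about longer runs or about the polynomial kernels used in [8].

Three questions remain open.

1. Can random tags be avoided for distributions with heavy atoms?
2. Does any kernel in common use show a comparable advantage for voting?
3. Does Corollary 12 extend to arbitrary real hyperplanes, and hence to support vector machines with any kernel? General lower bounds of this kind are tied to open problems about threshold circuits [11].
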